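# A Sharp Pulse-Width Threshold for Phase Desynchronization of Pulse-coupled Oscillators with Random Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase desynchronization lets pulse-coupled oscillators share a channel in round-robin order without a coordinator. To separate identical phases, Gao and Wang let an oscillator reset to a random phase whenever it detects another pulse as it fires. Real pulses have positive duration, so one random reset can provoke further ones. In this paper, we determine how wide the pulses may be. We consider $N$ identical all-to-all coupled oscillators with the Gao–Wang phase response function, and we assume that overlapping pulses are received as one. The duty cycle $\rho\in(0,1)$, which is the fraction of a period filled by $N$ pulses, is fixed. For large $N$, phase desynchronization is achieved almost surely from every initial condition, but the time of the last collision has a sharp threshold at $\rho=1/2$. Below the threshold it is $O(\log N)$ periods with high probability. Above the threshold it is at least exponential in $N$ with high probability, when the initial phases are all identical or are independent and uniform. At the threshold, its expectation in the worst case over initial conditions has order $N^{2/3}$.

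## I. Introduction

Pulse-coupled oscillators (PCOs) are clocks that influence one another only through the pulses they emit. Under suitable coupling they synchronize [1]. Under other couplings they spread their firings over the period, which gives a time-division schedule without a central controller [2], [3]. The strongest form of this behavior is phase desynchronization, in which the phases themselves become equally spaced.

Gao and Wang [4] obtained phase desynchronization from a phase response function that acts only on $[0,2\pi/N)$. They also added a rule for identical phases: an oscillator that detects another pulse at the moment it fires restarts from a random phase. With instantaneous pulses, the rule almost surely acts only in the first period. With pulses of positive duration, a restarted oscillator can run into one that had already found its place and force it to restart too. Evenly spaced pulses do not overlap for any duty cycle below one. It is therefore natural to ask how much of this range the mechanism can use.

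Convergence has since been established for other phase response functions [5], [6], and the authors in [7], [8] bounded the convergence time of related algorithms. As far as we know, all these proofs treat pulses as instantaneous. Random re-selection after a collision has been studied separately, without a phase response. The authors in [9], [10] obtained intervals of a constant fraction of the fair share within $O(\log N)$ periods. Protocols that keep a successful transmission time and redraw a failed one appear in slotted form in [11], [12] and in unslotted form in [13], which is closest to our setting. In particular, [12] proves almost sure convergence of its schemes and reports that plain re-selection is very slow near full load. Recent work analyzes acquisition times for slotted ALOHA with reservations [14], [15]. We know of no earlier result that locates the threshold for a mechanism with a phase response, or determines the time taken at that threshold.

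In this paper, we show that the threshold is a duty cycle of exactly one half, for every coupling strength in $(0,1)$, provided that overlapping pulses are received as one. At the threshold we prove matching upper and lower bounds of order $N^{2/3}$ on the worst-case expected time. This differs from the $N^{1/2}$ time scale of a critical mean-field epidemic [16], because the phase response suppresses fluctuations in the number of collisions. Two classical ideas are used. The factor two behind the threshold is the vulnerable period of pure ALOHA [17]. The critical lower bound uses the first-moment estimate for monotone subsequences [18], in the way such subsequences control polynuclear growth [19].

## II. PCO based phase desynchronization with pulses of positive width

We first describe the model and then state the main result.

### A. PCO model

There are $N$ all-to-all coupled oscillators with phases $\phi_k\in[0,2\pi]$ and common frequency $w$. The phase response function of [4] is $F(\phi)=l\,(2\pi/N-\phi)_+$, where $0<l<1$ and $v_+=\max(v,0)$. Each pulse lasts for a time $\tau$, and the *duty cycle* is $\rho=Nw\tau/(2\pi)$.

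We measure time in units of $2\pi/(Nw)$ and use the phases $x_k=N\phi_k/(2\pi)$. A period then has length $N$ and a pulse has length $\rho$. The channel is idle before time $0$, and the interaction mechanism is as follows.

1. Each $x_k$ increases at unit speed. When it reaches $N$, at time $t$ say, the oscillator fires and occupies the channel during $[t,t+\rho)$.
2. The firing is a *collision* if there is another firing in $(t-\rho,t]$, and is *clean* otherwise. After a clean firing the phase is set to $0$. After a collision it is set to $N-U$, where $U$ is an independent uniform draw from $(0,N]$.
3. A firing time $t$ with no firing in $(t-\rho,t)$ is an *edge*. At an edge, every oscillator that is not firing updates its phase by
$$x^+=x+l\,(1-x)_+ .\tag{1}$$

Item 2 is the rule of [4, Sec. IV] with a detector that reports a busy channel. The detector does not identify senders, so the other firing may be the oscillator's own previous one. Item 3 is our assumption on receivers: overlapping pulses merge, and the response is triggered by their leading edge.

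### B. The pulse-width threshold

Let $\Delta_1,\dots,\Delta_N$ be the differences between neighboring phases $\phi_k$ on the circle. The index introduced in [4] is $P=\sum_k|\Delta_k-2\pi/N|$.

**Definition 1.** The network *achieves phase desynchronization* if $P\to0$. Its *settling time* $T$ is the time of the last collision, measured in periods. We put $T=0$ if there is no collision and $T=\infty$ if collisions never stop.

Throughout, $c$ and $C$ denote positive constants that depend only on $l$ and $\rho$ and may change from line to line.

**Theorem 1.** Fix $0<l<1$ and $0<\rho<1$, and let $N$ be sufficiently large. From every initial condition, almost surely $T<\infty$ and phase desynchronization is achieved. Moreover:

**(a)** If $\rho<1/2$, then $\Pr(T>C\ln N+r)\le e^{-cr}$ for every initial condition and every $r\ge0$.

**(b)** If $\rho>1/2$ and the initial phases are all identical, or are independent and uniform, then $\Pr(T\le e^{cN})\le e^{-cN}$. For any distinct initial phases that lead to at least one collision, $\Pr(T>e^{cN})\ge c$.

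**(c)** If $\rho=1/2$, then $\mathbb E\,T\le CN^{2/3}$ for every initial condition. Conversely, put $m=\lceil N^{1/3}\rceil$ and start from
$$x_k(0)=N-k\quad(k\le N-m),\qquad x_k(0)=N\quad(k>N-m).\tag{2}$$
Then $\liminf_{N\to\infty}\Pr(T\ge\varepsilon N^{2/3})\ge1-C\varepsilon$ for every $\varepsilon>0$. Hence the supremum of $\mathbb E\,T$ over initial conditions is $\Theta(N^{2/3})$.

Condition (2) is a desynchronized state in which $m$ neighbors have been given the same phase.

The threshold has a simple explanation. A restarted oscillator causes a new collision if it fires within $\rho$ of any of about $N$ other firings. Each collision therefore produces about $2\rho$ new ones. Sec. III makes this precise, and Sec. IV treats the case $2\rho=1$.

## III. Convergence properties of the mechanism

From now on a *reset* means a random reset. A reset at time $s$ with draw $U$ has *target* $s+U$, and the next firing of that oscillator is its *landing*. A firing is *regular* if the previous firing of the same oscillator was clean. Three facts follow directly from the model.

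**(F1)** An oscillator with phase $x\ge1$ at time $t$ next fires at $t+N-x$. If $x<1$, it next fires in $(t+N-1,t+N]$, because (1) keeps such a phase below $1$. Thus the firings up to time $t+N-1$ are determined at time $t$, apart from the landings of later resets. A landing equals its target if $U\le N-1$, and is always within distance $1$ of it.

**(F2)** Edges are at least $\rho$ apart, and every clean firing is an edge. Adding one firing to a set of firings creates at most two collisions and removes none.

**(F3)** The map (1) is injective and never takes the value $0$, and the draws have a density. So, almost surely, distinct phases remain distinct, and all phases are distinct from time $N$ on.

The proof of Theorem 1 rests on the following property, which says that the phase response cannot bring two regular firings into collision.

**Theorem 2.** For an edge $e$, let $e'$ be the next edge, and let $\Gamma(e)$ be the next firing time of an oscillator whose phase is set to $0$ at time $e$. Then $\Gamma(e)\le e+N$ and $\Gamma(e')\ge\Gamma(e)+\rho$. In particular, regular firings are at least $\rho$ apart. If $\rho=1/2$, then
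$$\Gamma(e)=e+N-l\,d(e),\qquad d(e):=(1-(e'-e))_+\le\tfrac12 .\tag{3}$$

*Proof:* Let $e=e_0<e_1<\cdots$ be the successive edges, with missing edges placed at $+\infty$. Write the phase after $e_j$ as $t-\beta_j$. By (1),
$$\beta_0=e_0,\qquad \beta_j=\min\{\beta_{j-1},\,(1-l)\beta_{j-1}+l(e_j-1)\},\tag{4}$$
and $\Gamma(e)=N+\lim_j\beta_j$. Only edges before $e+1$ have an effect. The limit is nondecreasing in each $e_j$, and adding a constant to all the $e_j$ adds the same constant to it. Since $e_{j+1}\ge e_j+\rho$ for every $j$, we get $\Gamma(e')\ge\Gamma(e)+\rho$. If $\rho=1/2$, then $e_2\ge e+1$, which gives (3). ∎

We also need an index that counts the collisions already under way.

**Definition 2.** The *frozen continuation* from time $t$ follows the rules of Sec. II-A, except that an oscillator colliding after $t$ emits its pulse and is then deleted. The index $Y(t)$ is the number of collisions after $t$ in this continuation.

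Theorem 2, (F1) and (F2) remain valid when oscillators are deleted. The true and frozen evolutions agree until the next collision. Hence $Y$ is constant between collisions, and $Y(t)=0$ exactly when no collision follows $t$. Put $\kappa=2/\rho+1$ and $B=2\kappa+3$.

**Lemma 1.** We have $Y(t)\le2N$, and at least $Y(t)/B$ collisions occur in $(t,t+N+1]$. For an integer $J\ge4Y(t)$, the conditional probability of at least $J$ collisions in $(t,t+N/4]$ is at most $e^{-J/32}$.

*Proof:* Let $Z$ count the collisions of the frozen continuation in $(t,t+N-1]$, and let $M$ count the phases below $1$ at time $t$. Then $Z+M\le N$.

In the frozen continuation every firing after $t+N$ is regular, so Theorem 2 excludes collisions after $t+N+1$. The interval $(t+N-1,t+N+1]$ contains the next firings of the $M$ oscillators. Any other firing in it follows a clean firing in $(t,t+2]$. An interval of length $2$ contains at most $\kappa$ clean firings, so
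$$|Y(t)-Z-M|\le\kappa .\tag{5}$$
In particular $Y(t)\le 2N$.

By (F1) and (F2), the true evolution has at least $Z+M-\kappa\ge Y(t)-2\kappa$ collisions in $(t,t+N+1]$. It has at least one if $Y(t)\ge1$. Together these give the bound $Y(t)/B$.

If $J$ collisions occur in $(t,t+N/4]$, then (F1) and (F2) force at least $(J-Y(t))/2\ge3J/8$ of the next $J$ draws to satisfy $U\le N/4$. Hoeffding's inequality bounds the probability of this by $e^{-J/32}$. ∎

Fix a time $t_0$ at which the phases are distinct. Let $s_1<s_2<\cdots$ be the later collisions and $a_1,a_2,\dots$ their targets. Write
$$Y_0=Y(t_0),\quad Y_i=Y(s_i),\quad \xi_i=Y_i-Y_{i-1},\quad W_i=(s_i+2,\;s_i+N-2).$$
Let $\mathcal C_i$ be the set of all firing times, past and future, when the $i$th and all later colliding oscillators are deleted. A *gap* is an interval between consecutive points of $\mathcal C_i$. Let $S_i$ be the set of points of $W_i$ at distance at least $\rho$ from $\mathcal C_i$, and let $|S_i|$ be its length. These objects are determined before the $i$th draw. We write $\mathbb E_i$ for expectation given the history before that draw.

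**Lemma 2.** We have $|\xi_i|\le B$ and
$$2\rho-1-\frac{2\rho Y_{i-1}+C}{N}\;\le\;\mathbb E_i\xi_i\;\le\;2\rho-1-\frac{\rho Y_{i-1}-C}{N}.\tag{6}$$
If $\rho=1/2$, then
$$\frac{|S_i|}{N}\le\mathbb E_i\xi_i^2\le\frac{2|S_i|+C}{N}.\tag{7}$$

*Proof:* Without the colliding oscillator, the index at time $s_i$ would be $Y_{i-1}-1$. Restoring that oscillator changes $Z+M$ by at most $2$, so (5) gives $|\xi_i|\le B$. The event $a_i\notin W_i$ has probability $4/N$ and therefore contributes $O(1/N)$ to both moments.

Let $a_i\in W_i$. By (F1) at time $s_i+2$, the new frozen continuation has firing times $\mathcal C_i\cup\{a_i\}$ up to time $s_i+N+1$. Neither continuation has a collision after that time. If $a_i$ splits a gap of length $g$ into parts $u$ and $g-u$, then
$$1+\xi_i=\mathbf 1[u<\rho]+\mathbf 1[g-u<\rho]-\mathbf 1[g<\rho].$$
The right side is nonnegative. Its integral over the gap is $2\rho$ if $g\ge\rho$, and is $g$ if $g<\rho$. Long gaps end at clean firings and short gaps end at collisions. So $W_i$ contains $N-Y_{i-1}+O(1)$ long gaps and at most $Y_{i-1}$ short ones, and it meets at most two other gaps. This proves (6).

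For $a_i\in W_i$ we have $\xi_i\in\{-1,0,1\}$, with $\xi_i=-1$ exactly when $a_i\in S_i$. Thus $\xi_i^2=\xi_i+2\cdot\mathbf 1[a_i\in S_i]$, and (7) follows from (6). ∎

*Remark 1.* The index $P$ equals $2\sum_k(\Delta_k-2\pi/N)_+$. For $\rho=1/2$ this gives $|S_i|/N=P/(4\pi)+O(1/N)$, with $P$ evaluated just before $s_i$. So $P/(4\pi)$ is, up to $O(1/N)$, the probability that a reset lowers $Y$. At the threshold, better spacing makes the remaining collisions harder to remove.

*Proof of Theorem 1, except part (c):* We first show that $T<\infty$. Suppose a collision occurs at time $s$, and put $t=s+N$ and $h=(1+\rho)/2$. Consider the event that

- all draws made during $[s,t]$ lie in $(\rho/2,\rho)$, and
- for each $k$, the first draw of oscillator $k$ after $t$ has its target in $(t+1+kh,\;t+1+kh+h-\rho)$.

On this event the channel is busy throughout $[s,t]$. Every oscillator collides in that interval and collides again in $(t,t+\rho)$. The $N$ landings that follow are more than $\rho$ apart and lie in $(t+2\rho,t+N-1)$, so they are clean. By (F1) and Theorem 2 there is no further collision.

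The event constrains at most $N(2N/\rho+2)$ draws, each with conditional probability at least $c/N$. Its probability is therefore bounded below by a positive number that does not depend on the state at time $s$. Repeating the trial shows that $T<\infty$ almost surely.

After the last collision, Theorem 2 makes the firing order cyclic. The firing times $t_1<t_2<\cdots$ then eventually satisfy $t_{j+N}=\Gamma(t_j)$. With $u_j=t_j-j$, recursion (4) gives
$$\min(u_j,\dots,u_{j+N-1})\le u_{j+N}\le u_j-l\,(u_j-u_{j+1})_+ .$$
So $(u_j)$ is bounded below and is nonincreasing along each residue class modulo $N$. The $N$ limits satisfy $u_j^*\le u_{j+1}^*$ cyclically, and hence coincide. Therefore $t_{j+1}-t_j\to1$, and the total jump $u_j-u_{j+N}$ in a cycle tends to $0$. This gives $P\to0$.

*Case 1: $\rho<1/2$.* Take $t_0=N$ and $\delta=(1-2\rho)/2$. By (6), $\mathbb E_i\xi_i\le-\delta$. Divide the collisions into blocks, where a block that starts with $Y=y$ consists of $\lceil y/B\rceil$ collisions. By Lemma 1 a block lasts at most two periods, and the expected index at its end is at most $(1-\delta/B)y$. Hence $\Pr(T>1+2k)\le2N(1-\delta/B)^k$, which is (a).

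*Case 2: $\rho>1/2$.* Put $\delta=(2\rho-1)/2$ and $\lambda=\delta/B^2$. If $0<Y_{i-1}\le\delta N/4$, then (6) gives $\mathbb E_i\xi_i\ge\delta$, and so
$$\mathbb E_ie^{-\lambda\xi_i}\le1-\lambda\delta+\lambda^2B^2=1 .$$
If $Y_{i-1}>\delta N/4$, then $e^{-\lambda Y_i}\le e^{-\lambda(\delta N/4-B)}$. Keeping $Y_i=0$ after the last collision, we obtain
$$\Pr(Y_n=0)\le\mathbb E\,e^{-\lambda Y_n}\le\mathbb E\,e^{-\lambda Y_0}+n\,e^{-\lambda(\delta N/4-B)} .$$
By Lemma 1 with $J=8N$, the $r$ periods after $t_0$ contain more than $32Nr$ collisions with probability at most $4re^{-N/4}$. Taking $r=\lceil e^{cN}\rceil$ with $c$ small and $n=32Nr$ gives
$$\Pr(T\le e^{cN})\le\mathbb E\,e^{-\lambda Y_0}+e^{-cN}.$$

For distinct initial phases that lead to a collision, take $t_0=0$. Then $Y_0\ge1$, and the second claim of (b) follows.

For independent uniform phases take $t_0=0$, and for identical phases let $t_0$ be the first firing time. In both cases the phases at $t_0$ are independent and uniform. Place $\lfloor(N-1)/\rho\rfloor$ disjoint half-open cells of length $\rho$ in $(t_0,t_0+N-1]$. The number of cells containing at least two of the times $t_0+N-x_k(t_0)$ is a lower bound for $Y_0$. This number has mean at least $cN$, and changing one phase changes it by at most $1$. McDiarmid's inequality gives $\mathbb E\,e^{-\lambda Y_0}\le e^{-cN}$, which completes (b). ∎

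## IV. Dealing with the critical duty cycle

In this section $\rho=1/2$. The following heuristic guides the proof. When $Y$ is near $y$, there are about $y$ resets per period. They open gaps, the phase response closes gaps, and the two effects balance when $|S_i|$ has order $\sqrt{Ny}$. Fluctuations then need about $\sqrt{Ny}$ periods to change $Y$ by a constant factor, whereas the drift in (6) needs about $N/y$. The slowest level is $y=N^{1/3}$.

Two estimates are used for both bounds. Suppose $Y_0=y\ge1$, and let $\nu$ be a stopping index with $Y_i\in(y/2,2y)$ for $i<\nu$. By Lemma 1,
$$s_\nu-t_0\le\lceil2B\nu/y\rceil(N+1).\tag{8}$$
By (6), $|\mathbb E_i\xi_i|\le Cy/N$ for $i\le\nu$. If $\nu\le cN$ with $c$ small, these terms sum to at most $y/4$. Chebyshev's inequality for the martingale part of $Y$ then gives
$$\Pr\big(Y_\nu\notin(y/2,2y)\big)\le\frac{16}{y^2}\,\mathbb E\sum_{i\le\nu}\xi_i^2 .\tag{9}$$

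### A. The upper bound

**Lemma 3.** There is a constant $\eta>0$ with the following property. Let $t_0\ge N$ and $Y_0=y\in[1,N^{1/3}]$, and put $n=\lceil\eta\sqrt{Ny}\,\rceil$. Let $\nu$ be the first index $i$ with $i=2n$ or $Y_i\notin(y/2,2y)$. Then $s_\nu-t_0$ is at most $C\sqrt{N/y}$ periods, and
$$\mathbb E\sum_{i\le\nu}\xi_i^2\ge cy .$$

*Proof:* Put $K=\lceil8Bn/y\rceil$, and choose $\eta$ so that $nK\le N/1000$ for large $N$. Uniformly in $y$, we have $n/y\to\infty$ and $n,K=o(N)$. By (8), $s_\nu-t_0\le(K-1)N$, which is the first claim.

*Step 1: If $S_i$ is small, the reset is likely to open a gap.* Suppose $|S_i|<n$, and consider the lengths $g$ of the gaps of $\mathcal C_i$ contained in $W_i$. There are at most $N$ such gaps. Their total length is at least $N-6-n$, and $\sum(g-1)_+\le n$. Hence there are at least $N-3n$ of them, and $\sum|g-1|\le4n$.

Call a gap *quiet* if it and the next $K+1$ gaps lie in $W_i$, and the sum of $|g-1|$ over these $K+2$ gaps is at most $1/20$. At most $80n(K+2)+K+1$ gaps in $W_i$ fail to be quiet, so at least $N/2$ are quiet.

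Call reset $i$ a *kick* if $a_i$ lies in a quiet gap, at a distance between $0.3$ and $0.4$ from its right endpoint. When $|S_i|<n$, this has conditional probability at least $1/20$. Call the kick *isolated* if every $a_j$ with $i<j\le\nu$ is farther than $K+3$ from $a_i$ modulo $N$. Targets are conditionally uniform modulo $N$. So a kick is isolated with conditional probability at least $1-2n(2K+6)/N\ge1/2$.

*Step 2: The gap opened by an isolated kick persists.* Let $a=a_i$ be the target of an isolated kick, and consider the firings $\mathcal C_{i'}$ for some $i<i'\le\nu$. Let $e_{r,j}$ be the $j$th edge after $a+rN$. We claim that
$$e_{r,j}\ge a+rN+j+\tfrac14\qquad(0\le r\le K,\ \ 1\le j\le K+1-r).\tag{10}$$

For $r=0$, (F1) and isolation show that the firings in $(a,a+K+5/4]$ are those of $\mathcal C_i$. The right endpoint $b$ of the quiet gap is now a collision and is not an edge. The $j$th point of $\mathcal C_i$ after $b$ is at least $b+j-1/20\ge a+j+1/4$. So (10) holds for $r=0$.

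Assume (10) for some $r<K$. The interval $(a+(r+1)N,\;a+(r+1)N+K+2]$ contains no landing. Indeed, resets up to the $i$th land by time $s_i+N$, and isolation excludes the later ones. Every firing in this interval is therefore regular, and equals $\Gamma(e_{r,j})$ for some $j\ge1$. For $j\le K-r$, formula (3) gives
$$\Gamma(e_{r,j})\ge N+\min(e_{r,j},\,e_{r,j+1}-1)\ge a+(r+1)N+j+\tfrac14 .$$
Since $\Gamma$ is increasing, this proves (10) for $r+1$, even with firings in place of edges.

In particular, for $1\le r\le K$ there is no firing in $(a+rN,a+rN+5/4)$. Thus $[a+rN+1/2,\;a+rN+3/4]$ is at distance at least $1/2$ from $\mathcal C_{i'}$.

*Step 3: Counting.* Let $G$ be the number of isolated kicks with index at most $\min(n,\nu)$, and let $n<i'\le\nu$. The targets of these kicks are more than $K+3$ apart modulo $N$. Fewer than $2y$ of them satisfy $a>s_{i'}$, because each such kick contributes its own collision $b$ to $Y_{i'-1}$. For each of the others there is an $r\in[1,K]$ with $a+rN\in(s_{i'},s_{i'}+N]$. The corresponding intervals of Step 2 are disjoint, and at most one is not contained in $W_{i'}$. Therefore
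$$|S_{i'}|\ge(G-2y-1)/4 .\tag{11}$$

Let $\mathcal E=\{Y_\nu\notin(y/2,2y)\}$. If $\Pr(\mathcal E)\ge1/160$, the lemma follows from (9). If the expected number of indices $i\le\min(n,\nu)$ with $|S_i|\ge n$ is at least $n/4$, then (7) gives $\mathbb E\sum_{i\le\nu}\xi_i^2\ge n^2/(4N)\ge cy$.

In the remaining case, the expected number of indices $i\le\min(n,\nu)$ with $|S_i|<n$ is at least $n/2$. Step 1 gives $\mathbb E\,G\ge n/80$. Since $G\le n$, it follows that $\mathbb E[G\mathbf 1_{\mathcal E^c}]\ge n/160$. On $\mathcal E^c$ we have $\nu=2n$, so (7) and (11) give
$$\mathbb E\sum_{i\le\nu}\xi_i^2\ge\frac{n}{4N}\Big(\frac n{160}-3y\Big)\ge cy .\qquad∎$$

*Proof of the upper bound in Theorem 1(c):* Put $\mu=N^{1/3}$ and $f(y)=N^{2/3}\sqrt{y/(y+\mu)}$. Then $0\le f\le N^{2/3}$ and
$$f'(y)=\frac{N}{2\sqrt y\,(y+\mu)^{3/2}},\qquad -f''(y)\ge\frac{f'(y)}{2y}.$$
Starting at time $N$, divide the collisions into blocks. Let $y\ge1$ be the index at the start of a block.

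*Case 1: $y>\mu$.* The block consists of $\lfloor y/(2B)\rfloor$ collisions and lasts at most two periods. Throughout it $Y\in[y/2,3y/2]$, so $\mathbb E_i\xi_i\le-cy/N$ and $f'(Y)\ge cN/y^2$. By concavity, the block lowers $f(Y)$ by at least $c$ in expectation.

*Case 2: $y\le\mu$.* Use the block of Lemma 3. We have $f'\le C\sqrt{N/y}$ on $(y/2,2y)$, and $-f''\ge c\sqrt N\,y^{-3/2}$ on $(0,2y+B]$. Also $\mathbb E_i\xi_i\le C/N$. Taylor's formula and Lemma 3 give
$$\mathbb Ef(Y_\nu)-f(y)\le C\sqrt{\frac Ny}\,\frac nN-c\,\frac{\sqrt N}{y^{3/2}}\,\mathbb E\sum_{i\le\nu}\xi_i^2\le-c\sqrt{\frac Ny}.$$

In both cases the duration of the block, in periods, is at most $C$ times the expected decrease of $f(Y)$. Summing over the blocks yields $\mathbb E\,T\le1+CN^{2/3}$. ∎

### B. The lower bound

*Proof of the lower bound in Theorem 1(c):* Fix a small $\varepsilon>0$. The constants below do not depend on $\varepsilon$, and $N$ is large given $\varepsilon$.

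Under (2), $m$ oscillators reset at $t_0=0$, and the others first fire at times $1,\dots,N-m$. With probability $1-O(m^2/N)$, the $m$ targets fall in different unit gaps between these times. Each then creates exactly one collision, so $Y_0=m$. We condition on such an outcome.

Put $n=\lfloor\varepsilon N\rfloor$ and $R=\lceil3B\varepsilon m^2\rceil$. Let $\nu$ be the first index $i$ at which one of the following holds:

- $i=n$;
- $Y_i\notin(m/2,2m)$;
- $[s_i-N,s_i]$ contains more than $50m$ resets.

By (8), $s_\nu+N\le(R-2)N$. Apply Lemma 1 with $J=8m$ to the successive quarter periods that begin before $s_\nu$. It shows that the third alternative has probability at most $4Re^{-m/4}=o(1)$.

We work with the trajectory in which oscillators colliding after $s_\nu$ are deleted. In it, any interval of length $N$ contains at most $51m$ resets, and at most $2m+B$ collisions follow $s_\nu$. We will prove
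$$V:=\frac1N\,\mathbb E\sum_{i\le\nu}|S_i|\le C\varepsilon m^2 .\tag{12}$$

*Step 1: Free space is bounded by phase jumps.* Let $i\le\nu$. Every oscillator fires in $(s_i,s_i+N]$, and only $O(m)$ firings in this interval are collisions or landings. Hence at least $N-Cm$ edges $e$ belong to $\mathcal C_i$ and satisfy $(e-1/2,e+1/2)\subset W_i$. The intervals $(e-1/2,\,e+1/2-d(e))$ are disjoint and avoid $S_i$. So $|S_i|\le Cm+\sum_{e\in W_i}d(e)$. Each edge lies in at most $51m$ of the windows $W_i$, which gives
$$\sum_{i\le\nu}|S_i|\le Cmn+51mD,\qquad D:=\sum_{0\le e\le(R-2)N}d(e).\tag{13}$$

*Step 2: Few landings add an edge.* Insert fictitious firings at all negative integers, and count the firings at time $0$ as one. The fictitious firings are edges with $d=0$. Each firing at an integer $k\le N-m$ then equals $\Gamma(k-N)$, and we count it as regular. Every firing is now either regular or a landing.

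A landing $a$ that is an edge is called a *defect* if it comes from a reset at time $0$, or from a reset $i$ with $a_i\notin W_i$, or if $(a,a+1/2)$ contains no regular firing. Suppose reset $i$ has $a_i\in W_i$ and produces a defect. Then either $a_i\in S_i$, or $a_i$ lies less than $1/2$ before the landing of one of the at most $51m$ earlier resets in $[s_i-N,s_i]$. So reset $i$ produces a defect with conditional probability at most $(4+|S_i|+51m)/N$. The total number $Q$ of defects therefore satisfies
$$\mathbb E\,Q\le V+Cm .\tag{14}$$

*Step 3: A last-passage bound on phase jumps.* Say that an edge $e$ *crosses* a point $p$ if $e-l\,d(e)\le p<e$. Then $e\in(p,p+1/2)$, so at most one edge crosses $p$. Moreover $e'=e+1-d(e)\le p+1$. So if $p$ is crossed, the interval $(p,p+1]$ contains two edges.

Fix $\theta\in[-2N,-N)$ and put $p_r=\theta+rN$. Let $A_r$ be the number of points among $p_0,\dots,p_{r-1}$ that are crossed. The edge $e$ crosses an interval of length $l\,d(e)$, so
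$$lD\le\int_{-2N}^{-N}A_R\,d\theta .\tag{15}$$
For integers $0\le z\le R-r$, define
$$H_r(z)=A_r+\#\{\text{edges in }(p_r,p_r+z]\}-z .$$
Then $H_0\equiv0$ and $H_R(0)=A_R$. Let $q_r$ be the number of defects in $(p_r,p_r+R]$. Let $\chi_r(z)$ be $1$ if some $a_i$ with $1\le i\le\nu$ lies in $(p_r+z-1,p_r+z]$, and $0$ otherwise. We claim that
$$H_{r+1}(z)\le\max\{H_r(z),H_r(z+1)\}+q_{r+1}+\chi_{r+1}(z).\tag{16}$$

Let $I=(p_{r+1},p_{r+1}+z]$, and let $\sigma$ be the number of regular firings in $I$. An edge that is neither regular nor a defect is followed within $1/2$ by a regular firing that is not an edge. Different edges give different such firings. For edges in $I$ these firings also lie in $I$, with at most one exception, and an exception forces $\chi_{r+1}(z)=1$. So $I$ contains at most $\sigma+q_{r+1}+\chi_{r+1}(z)$ edges.

By (3), the regular firings in $I$ come from distinct edges $e$ with $e-l\,d(e)\in(p_r,p_r+z]$. These edges do not cross $p_r$. Consequently
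$$A_{r+1}+\sigma-z\le A_r+\#\{e>p_r:\ e-l\,d(e)\le p_r+z\}-z .$$
If $p_r+z$ is not crossed, the right side equals $H_r(z)$. If it is crossed, the right side equals $H_r(z)+1$. This is at most $H_r(z+1)$, because $(p_r+z,p_r+z+1]$ then contains two edges. This proves (16).

Iterating (16) gives $A_R\le\sum_{r=1}^Rq_r+L(\theta)$, where
$$L(\theta)=\max_{R\ge z_1\ge\cdots\ge z_R\ge0}\ \sum_{r=1}^R\chi_r(z_r)$$
and the maximum is over integers. Each defect contributes at most $R$ to $\int\sum_rq_r\,d\theta$. So (15) yields
$$lD\le RQ+\int_{-2N}^{-N}L(\theta)\,d\theta .\tag{17}$$

*Step 4: Monotone chains of targets are short.* Modulo $N$ the targets $a_i$ are independent and uniform, and we extend them by dummy variables to $n$ terms.

Suppose $L(\theta)\ge2k$. Then $k$ of the targets counted belong to values of $r$ of the same parity. A target counted at $r+2$ or later comes from a reset made after time $p_{r+1}-1>p_r+R$. That reset is later than the reset of any target counted at $r$. Hence there are indices $i_1<\dots<i_k\le n$ and integers $R\ge z_1\ge\dots\ge z_k\ge0$ with $a_{i_j}\in(\theta+z_j-1,\theta+z_j]$ modulo $N$. For $k=\lceil10B\varepsilon m\rceil$ we have $R+k\le4B\varepsilon m^2$, and so
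$$\Pr(L(\theta)\ge2k)\le\binom nk\binom{R+k}kN^{-k}\le\Big(\frac{8n(R+k)}{Nk^2}\Big)^k\le2^{-k}.$$
Therefore $\mathbb E\,L(\theta)\le2k+R2^{-k}\le C\varepsilon m$.

*Step 5: Closing the estimate.* Combine Step 4 with (13), (14) and (17), and use $mR/N\le C\varepsilon$. This gives
$$V\le C\varepsilon m+C\varepsilon(V+Cm)+C\varepsilon m^2 .$$
Since $V$ is finite, (12) follows for small $\varepsilon$.

By (7), (9) and (12), $\Pr(Y_\nu\notin(m/2,2m))\le C\varepsilon$. Thus $\nu=n$ with probability at least $1-C\varepsilon-o(1)$. In that case there are $n$ collisions with at most $51m$ in any period, so
$$T\ge\frac{n}{51m}-1\ge\frac{\varepsilon N^{2/3}}{60}.$$
Rescaling $\varepsilon$ and enlarging $C$ completes the proof of Theorem 1. ∎

## V. Conclusions

We analyzed the random-reset mechanism of [4] for large all-to-all networks in which pulses have positive width and merge when they overlap. The mechanism achieves phase desynchronization almost surely at every fixed duty cycle below one. Collisions end within $O(\log N)$ periods with high probability when the duty cycle is below one half, that is, when $\tau$ is a fixed fraction less than one of $\pi/(Nw)$. Above one half, a single collision starts an exponentially long sequence of further ones with probability bounded away from zero, whatever the coupling strength. At exactly one half, the worst-case expected settling time is $\Theta(N^{2/3})$.

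Two questions are left open. The critical lower bound is proved only for the initial condition (2), and not for all-identical or uniformly random phases. Receivers that respond separately to overlapping pulses are also not covered, because Theorem 2 relies on the minimum spacing of edges.
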